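# A short proof of the chi-square limit for testing equality of latent positions in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Tang showed that, in a generalized random dot product graph, the empirical Mahalanobis distance between two rows of the adjacency spectral embedding is asymptotically chi-square when the two latent positions agree, and noncentral chi-square under local alternatives. We give a short, self-contained proof. The statistic does not depend on the choice of basis for the leading eigenspace, and one particular basis solves a linear fixed-point equation. Taking $\ell_4$ norms in this equation controls the estimated covariance, and deleting one row from it gives the Gaussian fluctuation. No two-to-infinity bound, Procrustes alignment or Davis–Kahan theorem is needed. The argument also covers the degree-corrected test, and remains valid when the average degree grows faster than $(\log n)^{3/4}$.

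## 1. Introduction

Many network models attach a hidden vector to each vertex and let these vectors determine the edge probabilities. The generalized random dot product graph (GRDPG) of [11] is a model of this kind, and it contains the stochastic block model and its degree-corrected and mixed membership versions. In a GRDPG, asking whether two vertices play the same role amounts to asking whether their latent positions coincide.

Fan, Fan, Han and Lv [7] gave a chi-square test for this question in mixed membership models, and Du and Tang [5] gave one for GRDPGs. The main theorem of [5], Theorem 3.2, finds the limiting distribution of a Mahalanobis statistic $T_{\mathrm{ASE}}$ under the null hypothesis and under local alternatives. Its proof rests on two substantial results adapted from [11]: a central limit theorem for the rows of the spectral embedding, of a type going back to [3], and an error bound that is uniform over all rows.

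In this paper we prove the theorem directly. Let $\mathbf X$ be the matrix of latent positions, and let $\mathbf E$ be the adjacency matrix minus the matrix of edge probabilities. The leading eigenspace of the adjacency matrix has a basis $\mathbf Y$ satisfying
$$\mathbf Y=\mathbf X+\mathbf E\mathbf Y\mathbf B,$$
where $\mathbf B$ is a $d\times d$ matrix of small norm. In this basis, the analysis of $T_{\mathrm{ASE}}$ requires only two rows of $\mathbf E\mathbf Y$ and the closeness of $\mathbf Y$ to $\mathbf X$ in $\ell_4$. Each is obtained from the equation in a few lines. Beyond elementary linear algebra and probability, we use the inequalities of Weyl, Bernstein and Riesz–Thorin, and the Lindeberg central limit theorem.

The closest earlier arguments are the series expansions of [4, 6] and the leave-one-out analyses of [2, 12, 14]. We borrow an idea from each. The saving comes from never bounding the largest row error.

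Section 2 fixes the model. Sections 3.1 and 3.2 state the results for the two tests, and Section 3.3 compares our proof with earlier ones. Section 4 discusses sparser graphs and the limits of the method. The proofs are in the Appendix. Results of [5] and [14] are numbered as in their arXiv versions.

## 2. Model Setting

### 2.1. The generalized random dot product graph

Fix integers $a\ge1$ and $b\ge0$. Put $d=a+b$ and $\mathbf I_{a,b}=\operatorname{diag}(\mathbf I_a,-\mathbf I_b)$.

**Definition 2.1.** Let $\rho_n\in(0,1]$, and let $\mathbf X=[X_1\mid\dots\mid X_n]^\top$ be a deterministic $n\times d$ matrix with $X_k^\top\mathbf I_{a,b}X_\ell\in[0,1]$ for all $k,\ell$. Put $\mathbf P=(p_{k\ell})=\rho_n\mathbf X\mathbf I_{a,b}\mathbf X^\top$. We write $\mathbf A\sim\mathrm{GRDPG}_{a,b}(\mathbf X,\rho_n)$ if $\mathbf A$ is symmetric with zero diagonal and the $\mathbf A_{k\ell}$, $k<\ell$, are independent $\mathrm{Bernoulli}(p_{k\ell})$ variables.

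We use the abbreviations
$$\delta=n\rho_n,\qquad \boldsymbol\Delta=n^{-1}\mathbf X^\top\mathbf X,\qquad \mathbf E=\mathbf A-\mathbf P .$$
The Euclidean and spectral norms are written $\|\cdot\|$, the operator norm on $\ell_q$ is $\|\cdot\|_{q\to q}$, and $e_k$ is the $k$th coordinate vector. Constants do not depend on $n$. An object defined on an event whose probability tends to one may be given any value off that event.

### 2.2. Adjacency spectral embedding

**Definition 2.2.** Let $\hat{\mathbf S}$ be the diagonal matrix of the $d$ eigenvalues of $\mathbf A$ of largest modulus, listed in decreasing order. Let the columns of $\hat{\mathbf U}$ be corresponding orthonormal eigenvectors. The adjacency spectral embedding is $\hat{\mathbf X}=\hat{\mathbf U}|\hat{\mathbf S}|^{1/2}$, with rows $\hat X_k^\top$. We put $\hat p_{k\ell}=\hat X_k^\top\mathbf I_{a,b}\hat X_\ell$.

Throughout we assume the three conditions of [5], in which $c_0,c_1,c_2$ are positive constants.

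**Condition 1.** The eigenvalues of $\boldsymbol\Delta$ lie in $[c_1,c_2]$.

**Condition 2.** The $X_k$ lie in a fixed compact set, and $X_k^\top\mathbf I_{a,b}X_\ell\ge c_0$ for all $k,\ell$.

**Condition 3.** $\delta/\log n\to\infty$.

(Condition 1 is printed in [5] with the singular values of $\mathbf X$ of order $n$. Since the rows are bounded, their squares must be meant.)

Let $\mathbf D_i=\operatorname{diag}\bigl(p_{ik}(1-p_{ik})\bigr)_{k\le n}$, and define $\hat{\mathbf D}_i$ in the same way from the $\hat p_{ik}$. Put $\boldsymbol\Gamma_i=\delta^{-1}\mathbf X^\top\mathbf D_i\mathbf X$, which is bounded in norm. The covariance matrices in Eqs. (4) and (7) of [5] are
$$\boldsymbol\Sigma(X_i)=\mathbf I_{a,b}\boldsymbol\Delta^{-1}\boldsymbol\Gamma_i\boldsymbol\Delta^{-1}\mathbf I_{a,b},\qquad \hat{\boldsymbol\Sigma}(\hat X_i)=n\hat{\mathbf S}^{-1}\hat{\mathbf X}^\top\hat{\mathbf D}_i\hat{\mathbf X}\hat{\mathbf S}^{-1}.\tag{1}$$

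Let $i\ne j$ be the two vertices under test. They may depend on $n$. We assume that their covariance does not degenerate:
$$\liminf_{n\to\infty}\lambda_{\min}(\boldsymbol\Gamma_i+\boldsymbol\Gamma_j)>0.\tag{2}$$

**Remark 2.3.** Eq. (2) says that $\boldsymbol\Sigma(X_i)+\boldsymbol\Sigma(X_j)$ has a bounded inverse. If $\max_kp_{ik}\le1-\epsilon$, then $\boldsymbol\Gamma_i\succeq c_0\epsilon\boldsymbol\Delta$. Thus (2) is automatic when $\rho_n\to0$, and also for dense graphs whose edge probabilities stay away from one.

In the remaining case, [5] uses (2) tacitly when passing from the covariance estimates to their inverses, and some assumption of this kind is unavoidable. To see this, take $d=1$, $\rho_n=1$ and $X_k=(1-n^{-3})^{1/2}$ for all $k$. Conditions 1–3 hold, but with probability tending to one the graph is complete and the statistic below equals zero. A similar assumption is made explicitly in [12, Eq. (3.27)].

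## 3. Test Statistics Using Adjacency Spectral Embedding

### 3.1. Testing $\mathbb H_0\colon X_i=X_j$

The statistic of [5] is
$$T_{\mathrm{ASE}}=n(\hat X_i-\hat X_j)^\top\bigl(\hat{\boldsymbol\Sigma}(\hat X_i)+\hat{\boldsymbol\Sigma}(\hat X_j)\bigr)^{-1}(\hat X_i-\hat X_j).$$
We derive its limit from three lemmas. The first says that the noise is smaller than the signal on both $\ell_2$ and $\ell_4$. No rate is needed.

**Lemma 3.1.** Both $\|\mathbf E\|$ and $\|\mathbf E\|_{4\to4}$ are $o_{\mathbb P}(\delta)$.

The second lemma supplies the basis. It is deterministic and applies to any symmetric matrix $\mathbf A$. By Lemma 3.1, its hypothesis holds with probability tending to one.

**Lemma 3.2.** Suppose that $\|\mathbf E\|\le c_1\delta/3$. Then $\hat{\mathbf S}=|\hat{\mathbf S}|\mathbf I_{a,b}$, and the diagonal entries of $|\hat{\mathbf S}|$ are of order $\delta$. Moreover, there are $d\times d$ matrices $\mathbf H$ and $\mathbf B$, with $\mathbf H$ invertible and of bounded condition number, such that $\mathbf Y=\hat{\mathbf U}\mathbf H^{-1}$ satisfies
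$$\mathbf Y=\mathbf X+\mathbf E\mathbf Y\mathbf B,\qquad\|\mathbf B\|\le C_0/\delta.\tag{3}$$
The constant $C_0$ depends only on $c_1$ and $c_2$.

The third lemma lets us replace $\mathbf Y$ by $\mathbf X$. Write $Y_k^\top$ for the rows of $\mathbf Y$, and define the independent random vectors
$$\eta_i=\delta^{-1/2}\sum_{k\ne i,j}\mathbf E_{ik}X_k,\qquad \eta_j=\delta^{-1/2}\sum_{k\ne i,j}\mathbf E_{jk}X_k .$$
They have mean zero and covariance matrices $\boldsymbol\Gamma_i+O(1/n)$ and $\boldsymbol\Gamma_j+O(1/n)$. In particular, they are $O_{\mathbb P}(1)$.

**Lemma 3.3.** (a) $n^{-1}\sum_k\|Y_k-X_k\|^4=o_{\mathbb P}(1)$.

(b) $\delta^{-1/2}\mathbf Y^\top\mathbf Ee_i=\eta_i+o_{\mathbb P}(1)$, and likewise for $j$.

These lemmas yield the main theorem.

**Theorem 3.4** ([5, Theorem 3.2]). Let $\mathbf A\sim\mathrm{GRDPG}_{a,b}(\mathbf X,\rho_n)$ be as in Section 2, and suppose that
$$\mu_n:=n\rho_n(X_i-X_j)^\top\bigl(\boldsymbol\Sigma(X_i)+\boldsymbol\Sigma(X_j)\bigr)^{-1}(X_i-X_j)\longrightarrow\mu\in[0,\infty).$$
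Then $T_{\mathrm{ASE}}\rightsquigarrow\chi^2_d(\mu)$, the chi-square law with $d$ degrees of freedom and noncentrality $\mu$. In particular, $T_{\mathrm{ASE}}\rightsquigarrow\chi^2_d$ when $X_i=X_j$.

**Remark 3.5.** The exponent four arises because $\hat X_k\hat X_k^\top\hat p_{ik}(1-\hat p_{ik})$ has degree four in $\hat X_k$. The norm of $\mathbf E/\delta$ on $\ell_\infty$ is bounded but in general not small, so (3) does not directly give a uniform bound on the rows. However, an operator that is bounded on $\ell_\infty$ and small on $\ell_2$ is small on $\ell_4$, and this is all that the statistic requires.

### 3.2. Testing with degree-correction

The same lemmas handle equality up to scaling. This subsection is not needed for Theorem 3.4.

Let $d\ge2$, $s(x)=x/\|x\|$ and $\mathbf J(x)=\|x\|^{-1}(\mathbf I-s(x)s(x)^\top)$. With $\dagger$ denoting the Moore–Penrose inverse, put
$$g(x,y;\mathbf M_1,\mathbf M_2)=\bigl(s(x)-s(y)\bigr)^\top\Bigl(\mathbf J(x)\Bigl[\mathbf M_1+\tfrac{\|x\|^2}{\|y\|^2}\mathbf M_2\Bigr]\mathbf J(x)\Bigr)^\dagger\bigl(s(x)-s(y)\bigr).$$
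The degree-corrected statistic of [5] is
$$G_{\mathrm{ASE}}=n\,g\bigl(\hat X_i,\hat X_j;\hat{\boldsymbol\Sigma}(\hat X_i),\hat{\boldsymbol\Sigma}(\hat X_j)\bigr).$$
Let $\mathbf Z=\mathbf U|\mathbf S|^{1/2}$, with rows $Z_k^\top$, be the result of applying Definition 2.2 to $\mathbf P$. Put $\boldsymbol\Sigma(Z_i)=n\mathbf S^{-1}\mathbf Z^\top\mathbf D_i\mathbf Z\mathbf S^{-1}$.

**Theorem 3.6** ([5, Theorem 3.4]). In the setting of Section 2, suppose that
$$\tilde\mu_n:=n\,g\bigl(Z_i,Z_j;\boldsymbol\Sigma(Z_i),\boldsymbol\Sigma(Z_j)\bigr)\longrightarrow\mu\in[0,\infty).$$
Then $G_{\mathrm{ASE}}\rightsquigarrow\chi^2_{d-1}(\mu)$. In particular, $G_{\mathrm{ASE}}\rightsquigarrow\chi^2_{d-1}$ when $s(X_i)=s(X_j)$.

### 3.3. Relationship with previous work

The earlier proofs known to us first develop an entrywise perturbation theory for the embedding and then apply it to the test.

1. Du and Tang [5] use a row-wise central limit theorem (their Theorem 2.8) and a two-to-infinity bound (their Lemma D.1), and refer to [11] for the proofs. Both results compare $\hat{\mathbf X}$ with $\mathbf Z$ through a block orthogonal matrix. An indefinite orthogonal matrix then links $\mathbf Z$ to $\mathbf X$. Lemmas 3.1–3.3 replace all of this. The invariance of the statistic under linear maps is already used in [5, Section 3.3], to compare it with that of [7].

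2. The most concise derivation of such inputs that we know is due to Cape, Tang and Priebe [4], who expand $\hat{\mathbf U}$ in powers of $\mathbf E$; see also the "Neumann trick" of [6]. Our series (4) comes from these papers. The argument of [4] requires high-probability bounds on the entries of $\mathbf E^m\mathbf U$ for $m$ up to about $\log n/\log\delta$, which rest on a separate high-moment computation. It also needs approximate commutation relations for the eigenvalue matrices, and it assumes $\delta\gg(\log n)^{\gamma}$ for some $\gamma>2$. We delete one vertex before expanding, after which a single variance computation bounds every power.

3. Deleting a vertex to gain independence is the leave-one-out idea, developed for eigenvectors by Abbe, Fan, Wang and Zhong [2]. That paper also uses a non-orthogonal alignment as an intermediate step. Building on it, Xie [14] obtains Berry–Esseen bounds down to $\delta\asymp\log n$ and treats this testing problem for $b=0$ (Theorem 4.10 there). Tang and Cape [12] treat kernels of infinite rank, with a test based on the rows of $\mathbf A\hat{\mathbf U}$, which also underlie our Eq. (5). This method introduces the eigenvectors of $n$ auxiliary matrices and controls them simultaneously through row concentration inequalities. We use no auxiliary eigenvectors.

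4. Eigenvector bounds in $\ell_p$ were studied by other methods in [1], and Riesz–Thorin interpolation is a familiar tool in spectral graph theory; see for example [10]. We have not seen interpolation used to justify a plug-in covariance for a spectral embedding.

## 4. Discussion

The proofs use Condition 3 only through Lemma 3.1 and the fact that $\delta\to\infty$. One further citation therefore extends them to sparser graphs. By [9, Theorem 5.2], a graph with independent edges satisfies $\|\mathbf A-\mathbb E\mathbf A\|=O_{\mathbb P}(\bar\delta^{1/2})$ whenever $\bar\delta\ge\max\{n\max_{k,\ell}p_{k\ell},\log n\}$. Take $\bar\delta=\delta+\log n$. Bernstein's inequality and a union bound give $\|\mathbf E\|_{\infty\to\infty}=O_{\mathbb P}(\bar\delta)$, so interpolation gives $\|\mathbf E\|_{4\to4}=O_{\mathbb P}(\bar\delta^{3/4})$. Hence Lemma 3.1, and with it Theorems 3.4 and 3.6, hold whenever
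$$n\rho_n/(\log n)^{3/4}\to\infty .$$
We do not claim that this exponent is optimal.

The works discussed in Section 3.3 prove more than this test needs, including bounds that are uniform over all vertices. Such bounds matter for tasks like exact community recovery, and our argument does not provide them. We have also not treated the Laplacian, directed or popularity adjusted variants of the test in [5].

## Appendix A. Proofs of main results

We use four standard facts.

- **Weyl.** Adding a symmetric matrix $\mathbf M$ to a symmetric matrix moves each ordered eigenvalue by at most $\|\mathbf M\|$.
- **Bernstein** [13, Theorem 1.4]. Let $\mathbf M_k$ be independent, centered, symmetric $m\times m$ matrices with $\|\mathbf M_k\|\le1$ and $\|\sum_k\mathbb E\mathbf M_k^2\|\le v$. Then $\mathbb P(\|\sum_k\mathbf M_k\|\ge t)\le2m\exp\{-t^2/(2v+2t/3)\}$.
- **Riesz–Thorin** [8, Theorem 6.27]. Every square matrix satisfies $\|\mathbf M\|_{4\to4}^2\le\|\mathbf M\|\,\|\mathbf M\|_{\infty\to\infty}$. The last factor is the largest absolute row sum.
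- **Lindeberg.** Consider sums of independent centered random vectors whose summands are bounded in norm by a deterministic $o(1)$. If the covariance of the sum tends to $\mathbf M$, then the sum converges in law to $\mathcal N(0,\mathbf M)$.

### A.1. Proof of Lemma 3.1

The diagonal part of $\mathbf E$ has norm at most one. The rest is $\sum_{k<\ell}\mathbf E_{k\ell}(e_ke_\ell^\top+e_\ell e_k^\top)$, to which Bernstein's inequality applies with $m=n$ and $v=\delta$. Taking $t=\epsilon\delta$ for any fixed $\epsilon>0$ and using Condition 3, we get $\|\mathbf E\|=o_{\mathbb P}(\delta)$.

The case $m=1$, $t=v=\delta$ and a union bound show that all degrees are at most $2\delta$ with probability at least $1-2ne^{-3\delta/8}\to1$. On this event $\|\mathbf E\|_{\infty\to\infty}\le3\delta$, and so $\|\mathbf E\|_{4\to4}\le(3\delta\|\mathbf E\|)^{1/2}=o_{\mathbb P}(\delta)$. ∎

### A.2. Proof of Lemma 3.2

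The nonzero eigenvalues of $\mathbf P$ are those of $\delta\boldsymbol\Delta^{1/2}\mathbf I_{a,b}\boldsymbol\Delta^{1/2}$. Thus $a$ of them are positive, $b$ are negative, and their moduli lie in $[c_1\delta,c_2\delta]$. Weyl's inequality gives the claims about $\hat{\mathbf S}$, with $\|\hat{\mathbf S}^{-1}\|\le3/(2c_1\delta)$.

The eigenvalue equation $\hat{\mathbf U}=(\mathbf P+\mathbf E)\hat{\mathbf U}\hat{\mathbf S}^{-1}$ can be written
$$\hat{\mathbf U}=\mathbf X\mathbf H+\mathbf E\hat{\mathbf U}\hat{\mathbf S}^{-1},\qquad\mathbf H:=\rho_n\mathbf I_{a,b}\mathbf X^\top\hat{\mathbf U}\hat{\mathbf S}^{-1}.$$
Since $\|\mathbf E\hat{\mathbf U}\hat{\mathbf S}^{-1}\|\le1/2$, the singular values of $\mathbf X\mathbf H$ lie in $[1/2,3/2]$. Hence $\mathbf H$ is invertible, with condition number at most $3(c_2/c_1)^{1/2}$. Multiplying on the right by $\mathbf H^{-1}$ gives (3) with $\mathbf B=\mathbf H\hat{\mathbf S}^{-1}\mathbf H^{-1}$. ∎

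### A.3. Proof of Lemma 3.3

(a) Let $\|\mathbf M\|_4$ be the largest $\ell_4$ norm of a column of $\mathbf M$. By (3) and Lemma 3.1,
$$\|\mathbf Y-\mathbf X\|_4\le\sqrt d\,\|\mathbf B\|\,\|\mathbf E\|_{4\to4}\|\mathbf Y\|_4\le o_{\mathbb P}(1)\bigl(\|\mathbf X\|_4+\|\mathbf Y-\mathbf X\|_4\bigr).$$
Since $\|\mathbf X\|_4=O(n^{1/4})$, rearranging gives $\|\mathbf Y-\mathbf X\|_4=o_{\mathbb P}(n^{1/4})$, which is (a).

(b) Delete row $i$ from $\mathbf X$, $\mathbf Y$ and $\mathbf Ee_i$ to obtain $\mathbf X_\circ$, $\mathbf Y_\circ$ and $\xi$. Delete row and column $i$ from $\mathbf E$ to obtain $\mathbf F$. The entries of $\xi$ are centered, have variance at most $\rho_n$, and are independent of each other and of $\mathbf F$. Also
$$\theta:=C_0\|\mathbf F\|/\delta\le C_0\|\mathbf E\|/\delta=o_{\mathbb P}(1).$$

The rows of (3) other than the $i$th read $\mathbf Y_\circ=\mathbf X_\circ+\xi Y_i^\top\mathbf B+\mathbf F\mathbf Y_\circ\mathbf B$. When $\theta<1$, iteration gives
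$$\mathbf Y_\circ=\sum_{m\ge0}\mathbf F^m(\mathbf X_\circ+\xi Y_i^\top\mathbf B)\mathbf B^m.$$
Substituting this into $e_i^\top\mathbf E\mathbf Y=\xi^\top\mathbf Y_\circ-p_{ii}Y_i^\top$, we obtain
$$e_i^\top\mathbf E\mathbf Y=\xi^\top\mathbf X_\circ+\sum_{m\ge1}\xi^\top\mathbf F^m\mathbf X_\circ\mathbf B^m+Y_i^\top\mathbf R,\qquad \mathbf R:=\sum_{m\ge0}(\xi^\top\mathbf F^m\xi)\mathbf B^{m+1}-p_{ii}\mathbf I.\tag{4}$$
The first term on the right is $\sqrt\delta\,\eta_i^\top+O(1)$.

The second term has norm at most $W:=\sum_{m\ge1}(C_0/\delta)^m\|\xi^\top\mathbf F^m\mathbf X_\circ\|$, a quantity that does not involve $\mathbf B$. By independence, for a constant $C$,
$$\mathbb E\bigl[\|\xi^\top\mathbf F^m\mathbf X_\circ\|^2\bigm|\mathbf F\bigr]\le\rho_n\|\mathbf F^m\mathbf X_\circ\|_{\mathrm{Frob}}^2\le C^2\delta\|\mathbf F\|^{2m}.$$
Therefore $\mathbb E[W\mid\mathbf F]\le C\sqrt\delta\sum_{m\ge1}\theta^m=o_{\mathbb P}(\sqrt\delta)$, and the conditional Markov inequality gives $W=o_{\mathbb P}(\sqrt\delta)$.

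For the third term, $\mathbb E\|\xi\|^2\le\delta$ implies
$$\|\mathbf R\|\le1+\frac{C_0\|\xi\|^2}{\delta(1-\theta)}=O_{\mathbb P}(1).$$
Row $i$ of (3) is $Y_i^\top=X_i^\top+e_i^\top\mathbf E\mathbf Y\mathbf B$, so (4) becomes
$$e_i^\top\mathbf E\mathbf Y(\mathbf I-\mathbf B\mathbf R)=\sqrt\delta\,\eta_i^\top+o_{\mathbb P}(\sqrt\delta).$$
Since $\mathbf B\mathbf R=o_{\mathbb P}(1)$ and $\eta_i=O_{\mathbb P}(1)$, this proves (b). ∎

### A.4. Proof of Theorem 3.4

Each formula below that is stated for $i$ also holds for $j$.

*Change of basis.* Put
$$\hat z_i=\delta^{-1/2}\mathbf Y^\top\mathbf Ae_i,\qquad\hat{\boldsymbol\Gamma}_i=\delta^{-1}\mathbf Y^\top\hat{\mathbf D}_i\mathbf Y,\qquad z_i=\delta^{-1/2}\mathbf X^\top\mathbf Pe_i=\sqrt\delta\,\boldsymbol\Delta\mathbf I_{a,b}X_i .$$
We have $\hat X_i=\hat{\mathbf S}^{-1}\hat{\mathbf X}^\top\mathbf Ae_i$ and $\hat{\mathbf X}=\mathbf Y\mathbf H|\hat{\mathbf S}|^{1/2}$. Together with (1), these give
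$$\sqrt n\,\hat X_i=\mathbf L\hat z_i,\qquad\hat{\boldsymbol\Sigma}(\hat X_i)=\mathbf L\hat{\boldsymbol\Gamma}_i\mathbf L^\top,\qquad\mathbf L:=\sqrt{n\delta}\,\hat{\mathbf S}^{-1}|\hat{\mathbf S}|^{1/2}\mathbf H^\top.\tag{5}$$
The invertible matrix $\mathbf L$ cancels from the statistic. Using (1) for $\mu_n$ as well, we get the exact identities
$$T_{\mathrm{ASE}}=(\hat z_i-\hat z_j)^\top(\hat{\boldsymbol\Gamma}_i+\hat{\boldsymbol\Gamma}_j)^{-1}(\hat z_i-\hat z_j),\qquad\mu_n=(z_i-z_j)^\top(\boldsymbol\Gamma_i+\boldsymbol\Gamma_j)^{-1}(z_i-z_j).\tag{6}$$

*The vectors.* By Lemma 3.3(a), the matrix $\mathbf K=n^{-1}\mathbf Y^\top\mathbf X\boldsymbol\Delta^{-1}$ is $\mathbf I+o_{\mathbb P}(1)$. Splitting $\mathbf A=\mathbf P+\mathbf E$ and applying Lemma 3.3(b) gives
$$\hat z_i=\mathbf Kz_i+\eta_i+o_{\mathbb P}(1),\tag{7}$$
with the same $\mathbf K$ for $i$ and $j$.

*The covariances.* Let $f$ be a monomial of degree at most four on $\mathbb R^d$. As the $X_k$ are bounded, $|f(Y_k)-f(X_k)|\le C(\|Y_k-X_k\|+\|Y_k-X_k\|^4)$. Lemma 3.3(a) and Jensen's inequality then give
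$$n^{-1}\sum_kf(Y_k)=n^{-1}\sum_kf(X_k)+o_{\mathbb P}(1).\tag{8}$$
Next, $\hat{\mathbf X}\mathbf I_{a,b}\hat{\mathbf X}^\top=\hat{\mathbf U}\hat{\mathbf U}^\top\mathbf A=\mathbf Y(\mathbf Y^\top\mathbf Y)^{-1}\mathbf Y^\top\mathbf A$. Hence $\hat p_{ik}=\rho_nY_k^\top\beta_i$, where by (7) and (8)
$$\beta_i:=(n^{-1}\mathbf Y^\top\mathbf Y)^{-1}\delta^{-1/2}\hat z_i=\mathbf I_{a,b}X_i+o_{\mathbb P}(1).$$
It follows that
$$\hat{\boldsymbol\Gamma}_i=n^{-1}\sum_kY_kY_k^\top(Y_k^\top\beta_i)(1-\rho_nY_k^\top\beta_i)=\boldsymbol\Gamma_i+o_{\mathbb P}(1).\tag{9}$$
Indeed, each entry of the middle expression is a fixed polynomial in $\rho_n$, $\beta_i$ and the averages in (8), and replacing $Y_k$ by $X_k$ and $\beta_i$ by $\mathbf I_{a,b}X_i$ turns that expression into $\boldsymbol\Gamma_i$.

*The limit.* Since $\mu_n$ and $\boldsymbol\Gamma_i+\boldsymbol\Gamma_j$ are bounded, (6) shows that $z_i-z_j$ is bounded. Every subsequence therefore has a further subsequence along which $z_i-z_j\to w$ and $\boldsymbol\Gamma_i+\boldsymbol\Gamma_j\to\mathbf M$, and it suffices to argue along this one. Here $\mathbf M$ is positive definite by (2), and $w^\top\mathbf M^{-1}w=\mu$.

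The vector $\eta_i-\eta_j$ is a sum of independent centered terms of size $O(\delta^{-1/2})$, and its covariance tends to $\mathbf M$. By (7) and Lindeberg's theorem,
$$\hat z_i-\hat z_j=w+\eta_i-\eta_j+o_{\mathbb P}(1)\rightsquigarrow\mathcal N(w,\mathbf M).$$
Now (6), (9) and Slutsky's theorem give $T_{\mathrm{ASE}}\rightsquigarrow\chi^2_d(\mu)$. ∎

### A.5. Proof of Theorem 3.6

Eqs. (5), (7) and (9) did not use the hypothesis on $\mu_n$, so they remain available. We first rewrite $g$ in a form suited to a change of basis. For positive definite $\mathbf M$ and $x\ne0$, let
$$q(y,x;\mathbf M)=\min_{t\in\mathbb R}(y-tx)^\top\mathbf M^{-1}(y-tx).$$
This is the squared length of the projection of $\mathbf M^{-1/2}y$ onto the hyperplane orthogonal to $\mathbf M^{-1/2}x$. If the columns of $\mathbf V$ form an orthonormal basis of $x^\perp$, that hyperplane is the column space of $\mathbf M^{1/2}\mathbf V$. Hence $q(y,x;\mathbf M)=y^\top\mathbf V(\mathbf V^\top\mathbf M\mathbf V)^{-1}\mathbf V^\top y$. Since $(\mathbf J(x)\mathbf M\mathbf J(x))^\dagger=\|x\|^2\mathbf V(\mathbf V^\top\mathbf M\mathbf V)^{-1}\mathbf V^\top$, we obtain
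$$g(x,y;\mathbf M_1,\mathbf M_2)=r^2q(y,x;\mathbf M_1+r^2\mathbf M_2),\qquad r=\|x\|/\|y\|,$$
whenever $\mathbf M_1+r^2\mathbf M_2$ is positive definite.

Applying Lemma 3.2 and (5) to $\mathbf P$ in place of $\mathbf A$, so that $\mathbf Y=\mathbf X$, gives $\sqrt nZ_i=\mathbf L_0z_i$ and $\boldsymbol\Sigma(Z_i)=\mathbf L_0\boldsymbol\Gamma_i\mathbf L_0^\top$. Both $\mathbf L$ and $\mathbf L_0$ have bounded condition number. By Conditions 1 and 2 and Eq. (7), the vectors $z_i,z_j,\hat z_i,\hat z_j$ have norms of order $\sqrt\delta$ with probability tending to one. On that event the ratios
$$r=\|\mathbf L_0z_i\|/\|\mathbf L_0z_j\|,\qquad\hat r=\|\mathbf L\hat z_i\|/\|\mathbf L\hat z_j\|$$
are bounded away from $0$ and $\infty$. With probability tending to one, (2) and (9) supply the required positive definiteness, and cancelling $\mathbf L$ and $\mathbf L_0$ gives
$$G_{\mathrm{ASE}}=\hat r^2q(\hat z_j,\hat z_i;\hat{\boldsymbol\Gamma}_i+\hat r^2\hat{\boldsymbol\Gamma}_j),\qquad\tilde\mu_n=r^2q(z_j,z_i;\boldsymbol\Gamma_i+r^2\boldsymbol\Gamma_j).\tag{10}$$
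In particular, $\tilde\mu_n=0$ when $s(X_i)=s(X_j)$.

As $\tilde\mu_n$ is bounded, $z_j=t_nz_i+O(1)$ for some scalars $t_n$. Equivalently, $X_j=t_nX_i+O(\delta^{-1/2})$. Multiplying by $X_i^\top\mathbf I_{a,b}$ and using Condition 2 shows that $t_n>0$ for large $n$. It follows that $1/r=t_n+O(\delta^{-1/2})$, so $w_n:=rz_j-z_i$ is bounded. By (7),
$$\hat w_n:=r\hat z_j-\hat z_i=w_n+r\eta_j-\eta_i+o_{\mathbb P}(1)=O_{\mathbb P}(1).$$
Therefore $r/\hat r=\|\mathbf L(\hat z_i+\hat w_n)\|/\|\mathbf L\hat z_i\|\to1$ in probability. By the definition of $q$, Eq. (10) can be rewritten as
$$G_{\mathrm{ASE}}=(\hat r/r)^2q(\hat w_n,\delta^{-1/2}\hat z_i;\hat{\boldsymbol\Gamma}_i+\hat r^2\hat{\boldsymbol\Gamma}_j),\qquad\tilde\mu_n=q(w_n,\delta^{-1/2}z_i;\boldsymbol\Gamma_i+r^2\boldsymbol\Gamma_j).$$

As before, pass to a subsequence along which $w_n\to w$, $\delta^{-1/2}z_i\to x\ne0$ and $\boldsymbol\Gamma_i+r^2\boldsymbol\Gamma_j\to\mathbf M\succ0$. Then $q(w,x;\mathbf M)=\mu$, and Lindeberg's theorem gives $\hat w_n\rightsquigarrow\zeta\sim\mathcal N(w,\mathbf M)$. By (7), (9) and the continuity of $q$, we have $G_{\mathrm{ASE}}\rightsquigarrow q(\zeta,x;\mathbf M)$. This is the squared length of the projection of a $\mathcal N(\mathbf M^{-1/2}w,\mathbf I)$ vector onto a fixed hyperplane, and so has law $\chi^2_{d-1}(\mu)$. ∎
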